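\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bff}{\mathbf{f}}

\title{Pathwise Conditioning on Log-Concave Likelihoods\\ in Subcubic Arithmetic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observations are Gaussian, one matrix factorization turns draws from a Gaussian process prior into draws from the posterior. Other likelihoods are usually replaced by approximations or handed to Markov chains whose guarantees are far weaker. We show that every factorized log-concave likelihood can be handled using only Gaussian regression and rank-one applications of Matheron's rule. We assume that the $n\times n$ kernel matrix is invertible and that each likelihood factor can be evaluated and is supported on, or truncated to, a known interval. No smoothness, warm start, or preconditioner is required. A sample within total variation distance $\varepsilon$ of the posterior then costs $O(L^2)$ matrix factorizations and $O(n^{5/2}L^9)$ further operations in exact real arithmetic. Here, $L=\log(n\kappa/\varepsilon)$, and $\kappa$ bounds the prior's quadratic form and the negative log-likelihoods on the given intervals. With fast matrix multiplication, the total is $n^{5/2}$ up to logarithmic factors. As a consequence, the same bound holds for uniformly sampling a polytope with $n$ facets, with logarithmic dependence on the ratio of its given outer and inner radii.
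\end{abstract}

\section{Introduction}

A sample from a Gaussian process (GP) posterior can be built by editing a sample from the prior. Wilson et al.\ (2021) develop this idea, known as \emph{pathwise conditioning}, from Matheron's rule: to condition a Gaussian vector on a linear observation, add a correction proportional to the difference between the desired and the simulated outcome. For regression with $n$ observations, the main expense is the factorization of one $n\times n$ matrix.

Much of what we know about unknown functions does not arrive in this form. Class labels, counts, censored measurements, quantile losses, and inequality constraints all lead to non-Gaussian likelihoods, for which Matheron's rule fails. Wilson et al.\ (2021, Sections 5.2--5.3) restore it by passing to an approximate posterior, for example one defined by Gaussian pseudo-data. This leaves open the cost of conditioning a path on the likelihood that we actually have.

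All of these examples are commonly modeled by log-concave likelihoods, so polynomial-time samplers exist. The faster ones need smoothness and pay polynomially for ill-conditioning. The general ones must cope with hard constraints, and hence with arbitrary polytopes, and the guarantees known to us are at least cubic in $n$.

We show that $n^{5/2}$ arithmetic operations suffice, up to logarithmic factors and with fast matrix multiplication. The result holds for every invertible kernel matrix and all log-concave likelihood factors given on bounded intervals. The scale of the problem and the desired accuracy enter only through their logarithms. To our knowledge, it is the first subcubic guarantee in this generality, including the special case of a Gaussian truncated to a box. With classical matrix multiplication, the leading cost is a polylogarithmic number of Cholesky factorizations.

The algorithm gives new roles to two tools of pathwise conditioning. Gaussian pseudo-data no longer stand in for the likelihood. They define a temporary Gaussian factor, which is removed at the end by rejection. Matheron's rule is applied to the \emph{velocity} of a moving sample, once for each collision with a constraint. We prove that this motion forgets its starting point after logarithmically many flights of constant duration. We also prove that polylogarithmically many samples suffice to find pseudo-data for which a flight has about $n^{3/2}$ collisions.

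Section~\ref{sec:setting} states the main theorem and reviews earlier work. Section~\ref{sec:flights} analyzes the flights, and Section~\ref{sec:pseudo} constructs the pseudo-data. Section~\ref{sec:error} adds up errors and costs, Section~\ref{sec:applications} gives two applications, and Section~\ref{sec:conclusion} closes with limitations.

\paragraph{Notation}
We write $|x|$ for the Euclidean norm and $\|x\|_R=(x^\top R^{-1}x)^{1/2}$ for the norm defined by a covariance matrix $R$. The standard Gaussian measure is $\gamma$, differential entropy is $\Ent$, and $W_2$ is the 2-Wasserstein distance. The minimum of a potential $U$ on its domain is $U_*$. The letters $c,C$ and the symbol $O(\cdot)$ stand for absolute constants. An \emph{operation} is an exact real arithmetic operation, comparison, square root, logarithm or exponential, a scalar uniform or normal draw, or an evaluation of one likelihood factor.

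\section{Conditioning on non-Gaussian observations}
\label{sec:setting}

\subsection{Pathwise conditioning}

Let $f\sim\mathcal{GP}(0,k)$, let $X$ be a set of $n$ training locations, and suppose that $K=k(X,X)$ is invertible. Observation $i$ has likelihood $\exp(-\ell_i(f_i))$ when $f_i$ lies in a known compact interval $I_i$ of positive length, and likelihood zero otherwise. Each $\ell_i$ is convex and continuous on $I_i$. The posterior of $\bff=f(X)$ is
\begin{equation}
\label{eq:posterior}
p(\bff\mid y)\propto\exp\Big(-\tfrac12\bff^\top K^{-1}\bff-\sum_{i=1}^n\ell_i(f_i)\Big),
\qquad \bff\in I_1\times\dots\times I_n.
\end{equation}
We are given a number $\kappa\ge2$ such that $0\le\ell_i\le\kappa$ and $\bff^\top K^{-1}\bff\le\kappa$ on this box. Section~\ref{sec:line} reduces likelihoods on the whole line to this form.

\begin{theorem}
\label{thm:main}
In this setting, let $0<\varepsilon\le1/2$ and $L=\log(n\kappa/\varepsilon)$. There is a randomized algorithm whose output $\tilde\bff$ has law within total variation distance $\varepsilon$ of \eqref{eq:posterior}. It inverts and factorizes $O(L^2)$ positive definite matrices of order at most $4n$, and it performs $O(n^{3/2}L^8)$ rank-one Matheron updates. If $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $\omega>2$, then its total cost is
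\[
O\big(n^\omega L^2+n^{5/2}L^9\big)
\]
operations on every run.
\end{theorem}

One may take $\omega<2.38$ (Coppersmith and Winograd, 1990). The proof occupies the paper up to Section~\ref{sec:error}. Whole functions are obtained from it by one more update.

\begin{corollary}
Let $f\sim\mathcal{GP}(0,k)$ be independent of $\tilde\bff$. Then the law of
\[
f(\cdot)+k(\cdot,X)K^{-1}\big(\tilde\bff-f(X)\big)
\]
is within total variation distance $\varepsilon$ of that of the posterior process.
\end{corollary}
\begin{proof}
The likelihood depends on the process only through $f(X)$. By Matheron's rule, the display therefore has the posterior law when $\tilde\bff$ has law \eqref{eq:posterior}. Applying the same random map to two laws cannot increase their distance.
\end{proof}

\subsection{From likelihoods to polygons}

Fix $\delta=e^{-C_0L}$, where the constant $C_0$ is chosen in Section~\ref{sec:error}. Our first step moves all non-Gaussian structure into planar constraints. Set
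\[
\Lambda=\kappa+\log(n/\delta),\qquad V_{\max}=4n\Lambda,\qquad \eta=\delta/(2n+V_{\max}).
\]
Let $\hat\ell_i\ge\ell_i$ be the piecewise linear interpolant of $\ell_i$ on $\lceil2/\eta\rceil$ equal cells. Its nodes are evaluated only on demand. Define
\[
E_i=\{(f_i,u_i):f_i\in I_i,\ \hat\ell_i(f_i)\le u_i\le3\Lambda\},
\qquad
V(x)=\tfrac12\bff^\top K^{-1}\bff+\sum_{i=1}^nu_i,
\]
where $x_i=(f_i,u_i)$. On $E=E_1\times\dots\times E_n$, we have $0\le V\le V_{\max}$. Each $E_i$ contains the rectangle $I_i\times[\Lambda,3\Lambda]$, whose center we call $o_i$.

\begin{lemma}
\label{lem:lift}
If $x$ has density proportional to $e^{-V}$ on $E$, then the law of its component $\bff$ is within total variation distance $2\delta$ of \eqref{eq:posterior}. The point and the side at which a ray starting in $E_i$ leaves $E_i$ can be found in $O(L)$ operations.
\end{lemma}
\begin{proof}
Define $E'\supseteq E$ using $\ell_i$ in place of $\hat\ell_i$. Integrating out $u$ on $E'$ gives \eqref{eq:posterior} times $\prod_i(1-e^{\ell_i(f_i)-3\Lambda})\in[1-\delta,1]$.

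For $x_i\in E_i'$, the horizontal segment of half-length $\eta|I_i|/2$ centered at $(1-\eta)x_i+\eta o_i$ lies in $E_i'$ by convexity. It reaches both neighboring nodes, so its center lies in $E_i$. Thus $E\supseteq(1-\eta)E'+\eta o$. Since $V((1-\eta)x+\eta o)\le V(x)+\eta V_{\max}$, the set $E$ carries a fraction at least $(1-\eta)^{2n}e^{-\eta V_{\max}}\ge1-\delta$ of the mass of $E'$.

Finally, $u_i-\hat\ell_i(f_i)$ is concave along a ray. Bisection over the nodes finds the cell in which it becomes negative, and the other three sides are checked directly.
\end{proof}

\subsection{Properties of log-concave distributions}

We collect the standard facts used below.

\begin{enumerate}
\item[(F1)] If $x$ has density proportional to $e^{-U}$ on a convex body in $\R^d$, with $U$ convex and continuous, then $\E e^{(U(x)-U_*)/2}\le2^d$. This follows by shrinking the body by one half toward a minimizer. Hence $\E U(x)\le U_*+2d$, and $U(x)\le U_*+2d+2\log(1/\delta)$ with probability at least $1-\delta$.

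\item[(F2)] If $g$ is a norm of a log-concave random vector, not necessarily centered, then $\E g^2\le C(\E g)^2$ and $\mathbb{P}\big(g>t(\E g^2)^{1/2}\big)\le2e^{-ct}$ (Borell, 1974).

\item[(F3)] A closed convex set that supports a log-concave law with mean $m$ and covariance $S$ contains $\{x:\|x-m\|_S\le1\}$. Indeed, a nonnegative log-concave variable has standard deviation at most its mean (Karlin et al., 1961), and this applies to the distance from each supporting hyperplane.

\item[(F4)] For a planar log-concave law, the empirical mean $\hat m$ and covariance $\hat S$ of $O(L^3)$ independent samples satisfy $\|\hat m-m\|_S\le1/2$ and $S/2\preceq\hat S\preceq2S$ with probability at least $1-\delta$. To see this, whiten, truncate at radius $O(L)$ using (F2), and apply Bernstein's inequality. On this event, the convex set in (F3) contains $\{x:\|x-\hat m\|_{\hat S}\le1/3\}$, because $1/2+\sqrt2/3<1$.

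\item[(F5)] Suppose that a law $\nu$ has a log-concave density and that $\nu(F\ge\operatorname{median}F+t)\le Ce^{-ct^2}$ for all 1-Lipschitz $F$ and all $t>0$. Then $\nu$ satisfies a logarithmic Sobolev inequality whose constant depends only on $c$ and $C$ (Milman, 2010). Consequently, $W_2^2(\rho,\nu)\le C'\KL(\rho\|\nu)$ for all $\rho$, with $C'$ depending only on $c$ and $C$ (Otto and Villani, 2000).
\end{enumerate}

\subsection{Historical remarks}

For probit likelihoods, Ascolani and Zanella (2025) bound the mixing time of data augmentation by $2+\lambda_{\max}(K)$ times a logarithm, and show that this dependence can be nearly attained. Lee and Zhang (2024) obtain similar bounds for probit and logistic likelihoods. These give cubic cost when $\lambda_{\max}(K)$ has order $n$, and they deteriorate as the prior variance grows. Guarantees for general smooth targets depend polynomially on a condition number (Lee et al., 2018; Altschuler and Chewi, 2024; Chen et al., 2026). When the Hessian lies between $I$ and $2I$, subpolynomially many queries suffice if computation between queries is unrestricted (OpenAI, 2026). Methods for smooth targets can be faster than ours on well-conditioned problems.

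Without smoothness, the natural comparison is a polytope with $n$ facets in dimension $d=\Theta(n)$. Riemannian Hamiltonian Monte Carlo needs about $n^{1/3}d^{4/3}$ steps, each involving a new linear system (Gatmiry et al., 2024). Kook and Vempala (2025) sample near-isotropic targets from a cold start with a subcubic number of \emph{queries}, each of which evaluates the whole density. Mangoubi and Vishnoi (2019) reduce the amortized cost of a ball-walk step to about $n$. Since that walk takes order $d^2$ steps even from a warm start in isotropic position, its cost remains at least cubic.

Several ingredients below are borrowed. Reflecting trajectories were used for truncated Gaussians by Pakman and Paninski (2014) and for uniform sampling by Gryazina and Polyak (2014). Eberle and L\"orler (2024) study the $L^2$ convergence of reflected kinetic dynamics. Redrawing the normal velocity is the thermal wall of kinetic theory and also appears in Michel et al.\ (2020). The idea of controlling the entropy of a kinetic sampler through the optimal transport map to equilibrium is due, for smooth potentials, to Lu (2026); see also Mitra et al.\ (2026) for randomized Hamiltonian Monte Carlo.\footnote{These two preprints are cited from memory. No proof here depends on them.} Proposition~\ref{prop:contract} proves the version for thermal walls that we need. Annealing with Gaussian factors and rounding from samples go back to Lov\'asz and Vempala (2006) and Cousins and Vempala (2018), and the symmetric regions of Section~\ref{sec:center} are those of Macbeath (1952). Section~\ref{sec:pseudo} is what allows us to use logarithmically many phases and polylogarithmically many samples, where those schemes use polynomially many.

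\section{Sampling truncated Gaussians via rank-one updates}
\label{sec:flights}

\subsection{Flights}

Let $\Omega\subset\R^d$ be a convex body, let $b\ne0$, and let $\nu$ have density $e^{-b^\top x}/Z$ on $\Omega$. Consider a particle that obeys $\dot x=v$ and $\dot v=-b$ inside $\Omega$. When it hits the boundary at a point with inward unit normal $a$, its velocity is updated by
\begin{equation}
\label{eq:bounce}
v\ \leftarrow\ v+a(\xi-a^\top v),
\end{equation}
where $\xi$ is a fresh variable with the Rayleigh density $\xi e^{-\xi^2/2}$ on $(0,\infty)$. This is Matheron's rule for imposing $a^\top v=\xi$ on a standard Gaussian vector. Writing $J_t$ for the sum of the impulses $\xi-a^\top v\ge\xi$ up to time $t$, we have $dv_t=-b\,dt+a_t\,dJ_t$.

\begin{lemma}
\label{lem:invariance}
Started from $\nu\otimes\gamma$, the particle is almost surely defined for all time, is stationary, and satisfies $\E J_t<\infty$.
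\end{lemma}
\begin{proof}
Free motion preserves Lebesgue measure and the function $\exp(-b^\top x-|v|^2/2)$. On $\partial\Omega\times\R^d$, let $m_+$ and $m_-$ be the finite measures whose densities with respect to surface measure times $dv$ are $(a^\top v)_+$ and $(a^\top v)_-$ times the density of $\nu\otimes\gamma$.

The map that sends a boundary state and a time to the state reached by free motion is locally Lipschitz, with Jacobian $|a^\top v|$. By the area formula, trajectories that touch $\partial\Omega$ tangentially, or at a point without a unique normal, fill a null set. Every free trajectory leaves $\Omega$ in both time directions. The area formula therefore represents $\nu\otimes\gamma$ both as $m_+\otimes dt$, run forward until exit, and as $m_-\otimes dt$, run backward until entry. It follows that the map from entry to exit sends $m_+$ to $m_-$.

Under either measure, the normal speed is Rayleigh and independent of the position and tangential velocity. Thus \eqref{eq:bounce} sends $m_-$ to $m_+$. Started from normalized $m_+$, the successive free segments form a stationary sequence. Their durations are positive, so their sum diverges. The stationary suspension of this sequence has marginal $m_+\otimes dt=\nu\otimes\gamma$ and follows the stated dynamics. Its impulse per unit time has mean $2\int a^\top v\,dm_+<\infty$.
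\end{proof}

A \emph{flight} with horizon $T_0$ draws $v_0\sim\gamma$ independently of $x_0$ and returns $x_\tau$, where $\tau$ is an independent time with density $2(T_0-t)/T_0^2$ on $[0,T_0]$. If $x_0\sim\rho\le M\nu$, then the law of the whole trajectory is at most $M$ times the stationary one. In particular, the output law is again at most $M\nu$.

\subsection{Contraction of relative entropy}

\begin{proposition}
\label{prop:contract}
Suppose $d\rho/d\nu$ is bounded. The law $\rho'$ obtained from $\rho$ by one flight satisfies
\[
\KL(\rho'\|\nu)\le\frac23\KL(\rho\|\nu)+\frac{W_2^2(\rho,\nu)}{3T_0^2}.
\]
\end{proposition}
\begin{proof}
We bound the second difference in time of a Wasserstein distance. By domination, all moments of $v_t$ are bounded uniformly in $t$, the map $t\mapsto(x_t,v_t)$ is continuous in $L^2$, and $\E J_{T_0}<\infty$.

Let $H(t)=\KL(\operatorname{law}(x_t)\|\nu)$, $\bar v_t=\E(v_t\mid x_t)$, and $\Theta_t=\Cov(v_t\mid x_t)$. By Lemma~\ref{lem:invariance} and data processing, the relative entropy of $(x_t,v_t)$ with respect to $\nu\otimes\gamma$ is at most $H(0)$. The chain rule and the maximum entropy property of Gaussians give
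\begin{equation}
\label{eq:velocity}
\E|v_t|^2-d-\E\log\det\Theta_t\le2\big(H(0)-H(t)\big).
\end{equation}

\emph{Smoothing.} Fix $\sigma>0$, let $\zeta\sim\gamma$ be independent of the particle, and let $Y\sim\nu$. Put
\[
D(t)=\tfrac12W_2^2\big(\operatorname{law}(x_t+\sigma\zeta),\nu\big),
\qquad
H_\sigma(t)=\E b^\top x_t-\Ent(x_t+\sigma\zeta)+\log Z.
\]
The function $H_\sigma$ is continuous, and it increases to $H$ as $\sigma\downarrow0$. Up to an additive constant, $D(t)=\frac12\E|x_t|^2-\Phi(t)$, where $\Phi(t)$ is the maximum of $\E(x_t+\sigma\zeta)^\top Y$ over couplings.

By Brenier's theorem (Brenier, 1991), there are a convex $\varphi_t$ with gradient in $\Omega$ and an integrable $\psi_t$ such that
\[
x^\top y\le\varphi_t(x)+\psi_t(y)\quad(x\in\R^d,\ y\in\Omega),
\qquad
\Phi(t)=\E\varphi_t(x_t+\sigma\zeta)+\E\psi_t(Y),
\]
and $\nabla\varphi_t(x_t+\sigma\zeta)\sim\nu$. The change of variables formula holds almost everywhere for the Alexandrov Hessian $A_t$ of $\varphi_t$ (McCann, 1997), so
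\begin{equation}
\label{eq:mccann}
\E\log\det A_t(x_t+\sigma\zeta)=\Ent(Y)-\Ent(x_t+\sigma\zeta).
\end{equation}
Define $g_t(x)=\E_\zeta\varphi_t(x+\sigma\zeta)$. This function is convex and its gradient lies in $\Omega$. Its second and third derivatives are bounded uniformly in $x$ and $t$. Since the singular part of the Hessian of $\varphi_t$ is positive semidefinite, $\nabla^2g_t(x)\succeq\E_\zeta A_t(x+\sigma\zeta)$.

\emph{Second differences.} Write $\Delta\Phi=\Phi(t+h)+\Phi(t-h)-2\Phi(t)$ and $g_\pm=g_{t\pm h}$. Error terms in this proof refer to $h\to0$. They are uniform in $t$ but may depend on everything else. For any vector $e$,
\[
2x^\top y\le\varphi_{t+h}(x+e)+\varphi_{t-h}(x-e)+\psi_{t+h}(y)+\psi_{t-h}(y).
\]
Applying this to the optimal coupling at time $t$, with $e=h\bar v_t$, yields
\[
\Delta\Phi\ge\sum_\pm\E\big[g_\pm(x_{t\pm h})-g_\pm(x_t\pm h\bar v_t)\big].
\]
We split each term at the point $x_t\pm hv_t$.

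For the first part, Taylor's formula about $x_t$ and $\E(v_t-\bar v_t\mid x_t)=0$ give
\begin{align}
\E\big[g_\pm(x_t\pm hv_t)-g_\pm(x_t\pm h\bar v_t)\big]
&=\tfrac{h^2}2\E\tr\big(\Theta_t\nabla^2g_\pm(x_{t\pm h})\big)+O(h^3)\notag\\
&\ge\tfrac{h^2}2\big[d+\E\log\det\Theta_t+\Ent(Y)-\Ent(x_t+\sigma\zeta)\big]+o(h^2).
\label{eq:first}
\end{align}
In the first line, moving the Hessian from $x_t$ to $x_{t\pm h}$ costs $O(h^3)$. The second line uses $\tr(\Theta A)\ge d+\log\det\Theta+\log\det A$, equation \eqref{eq:mccann} at time $t\pm h$, and continuity of the smoothed entropy.

For the second part, let $w(s)=(h-|s-t|)_+$. The vector $x_{t\pm h}-(x_t\pm hv_t)$ equals $\int w(s)\,dv_s$, taken over $(t,t+h]$ or $(t-h,t]$ respectively. Bound $g_\pm$ below by its tangent at $x_t\pm hv_t$. The slope of this tangent lies in $\Omega$, so its inner product with $a_s$ is at least $a_s^\top x_s$ at every collision. Its expectation is $\E Y+O(h)$. Therefore
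\begin{equation}
\label{eq:second}
\sum_\pm\E\big[g_\pm(x_{t\pm h})-g_\pm(x_t\pm hv_t)\big]
\ge\E\int w(s)\,a_s^\top x_s\,dJ_s-h^2\E b^\top Y+O(h^3).
\end{equation}

On the other hand, the equations of motion show that the second difference of $\frac12\E|x_t|^2$ is
\[
h^2\big(\E|v_t|^2-\E b^\top x_t\big)+\E\int w(s)\,a_s^\top x_s\,dJ_s+o(h^2).
\]
The collision terms cancel when we subtract \eqref{eq:second} and both instances of \eqref{eq:first}. Using $\log Z=\Ent(Y)-\E b^\top Y$, then \eqref{eq:velocity} and $H_\sigma\le H$, we obtain
\begin{align}
\Delta D&\le h^2\big(\E|v_t|^2-d-\E\log\det\Theta_t-H_\sigma(t)\big)+o(h^2)\notag\\
&\le h^2\big(2H(0)-3H_\sigma(t)\big)+o(h^2).
\label{eq:virial}
\end{align}

\emph{Integration.} The potentials at time $h$ are feasible at time $0$, so $\Phi(h)-\Phi(0)\ge\E[g_h(x_h)-g_h(x_0)]$. By convexity,
\[
D(h)-D(0)\le\E\big(x_0-\nabla g_h(x_0)\big)^\top(x_h-x_0)+\tfrac12\E|x_h-x_0|^2=o(h).
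\]
The last step holds because $x_h-x_0=hv_0+o(h)$ in $L^2$, with $v_0$ centered and independent of $x_0$.

Take $h=T_0/m$ for an integer $m$. Multiply \eqref{eq:virial} at $t=jh$ by $m-j$ and sum over $0<j<m$. The left side telescopes to $D(T_0)-D(0)-m(D(h)-D(0))\ge-D(0)-o(1)$. Letting $m\to\infty$ and then $\sigma\downarrow0$ gives
\[
3\int_0^{T_0}(T_0-t)H(t)\,dt\le T_0^2H(0)+\tfrac12W_2^2(\rho,\nu).
\]
Divide by $3T_0^2/2$ and use convexity of relative entropy.
\end{proof}

In words, collisions with a convex wall can only help the particle to approach equilibrium. Neither the dimension nor the shape of the wall appears in the bound. Both affect the cost of a flight, to which we now turn.

\subsection{Counting updates}

Let $G$ be a product of $N$ of the polygons $E_i$, repetitions allowed, and put $d=2N$. Consider $\cN(m,\Sigma)$ conditioned on $G$, with potential $U(x)=\frac12\|x-m\|_\Sigma^2$.

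\begin{proposition}
\label{prop:truncated}
Suppose we know $z$, $r\in(0,1]$, and $A\ge d+\log(1/\delta)$ such that
\[
\{x:\|x-z\|_\Sigma\le r\}\subseteq G,\qquad U(z)-U_*\le A.
\]
Let $Q=A+d\log(2d/r)$. Then $O(\log(Q/\delta))$ flights, each limited to $O(Q/r)$ rank-one updates, give a sample within total variation distance $O(\delta\log(Q/\delta))$ of the conditioned Gaussian. After $\Sigma$ has been inverted and factorized, a flight costs $O(N^2+NL)$ operations plus $O(NL)$ per update.
\end{proposition}
\begin{proof}
For the analysis, change coordinates so that $U(x)=|x|^2/2$. We run flights in $\R^{d+1}$ on
\[
\Omega=\{(x,s):x\in G,\ U(x)-U(z)\le As,\ s\le4\},\qquad \nu\propto e^{-As}.
\]
Without the constraint $s\le4$, the variable $x$ would have the desired law and $As-U(x)+U(z)$ would be an independent standard exponential. By (F1), that constraint removes mass at most $2^{d+1}e^{-2A}\le\delta$.

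\emph{Geometry.} On $\Omega$, we have $-1\le s\le4$. If $x_*$ minimizes $U$ on $G$, then $|x-x_*|^2/2\le U(x)-U_*\le5A$, so $\Omega$ has diameter $O(\sqrt A)$. For $|e|\le r$, the inequality $U(z-e)\ge U(z)-A$ implies $U(z+e)-U(z)\le A+r^2\le2A$. Hence $\Omega$ contains the ball of radius $r$ about $(z,3)$.

We start from the uniform law on this ball. Its volume is at least $(2r/\sqrt{d+1})^{d+1}$, while $\int_\Omega e^{-As}\le e^A(2\pi)^{d/2}$. The initial law is therefore at most $e^{O(Q)}\nu$, and so are all later ones.

\emph{Convergence.} The $x$-marginal of $\nu$ is $e^{-|x|^2/2}$ times the log-concave function $1_G(x)(1-e^{U(x)-U(z)-4A})_+$. It thus has Gaussian concentration with absolute constants. A 1-Lipschitz function satisfies $|F(x,s)-F(x,0)|\le4$ on $\Omega$, so $\nu$ has Gaussian concentration too. By (F5), $W_2^2(\cdot,\nu)\le C'\KL(\cdot\|\nu)$ with $C'$ absolute. With $T_0^2=2C'$, Proposition~\ref{prop:contract} contracts relative entropy by $5/6$ per flight. Pinsker's inequality gives error $\delta$ after $O(\log(Q/\delta))$ flights.

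\emph{Collisions.} Let $e_t=(x_t,s_t)-(z,3)$, and let $v_t\in\R^{d+1}$ be the full velocity. At a collision, $a_t^\top e_t\le-r$ because of the inscribed ball. Integrating the differential of $v_t^\top e_t$ gives
\[
rJ_{T_0}\le4AT_0+\int_0^{T_0}|v_t|^2dt+O(\sqrt A)\big(|v_0|+|v_{T_0}|\big).
\]
Let $g$ be any of $|v_0|^2$, $|v_{T_0}|^2$, and $T_0^{-1}\int_0^{T_0}|v_t|^2dt$. In stationarity, $\E e^{g/4}\le2^{(d+1)/2}$, using Jensen's inequality in the last case. Our trajectory law is at most $e^{O(Q)}$ times the stationary one. Thus $J_{T_0}=O(Q/r)$ except with probability $\delta$.

The first $j$ impulses sum to at least $\xi_1+\dots+\xi_j$, which exceeds $j/2$ except with probability $e^{-cj}$. A flight therefore has $O(Q/r)$ collisions except with probability $2\delta$. We abort if this limit is exceeded.

\emph{Implementation.} In the original coordinates, the velocity is drawn from $\cN(0,\bar\Sigma)$, where $\bar\Sigma=\operatorname{diag}(\Sigma,1)$. For a constraint with inward gradient $a$, rule \eqref{eq:bounce} reads
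\[
v\ \leftarrow\ v+\bar\Sigma a\,(a^\top\bar\Sigma a)^{-1}\Big(\xi\sqrt{a^\top\bar\Sigma a}-a^\top v\Big).
\]
We maintain $\Sigma^{-1}(x-m)$ and $\bar\Sigma^{-1}v$ along with the state. For a polygon side or the lid $s=4$, the vector $a$ has at most two nonzero entries. For the paraboloid, $a=(-\Sigma^{-1}(x-m),A)$ and $\bar\Sigma a=(m-x,A)$. Every update thus costs $O(N)$.

Between collisions, $x$ moves along a straight line and $s$ along a parabola. The next hit of the lid or the paraboloid solves a quadratic equation whose coefficients cost $O(N)$. The next hit of each polygon costs $O(L)$ by Lemma~\ref{lem:lift}.
\end{proof}

\section{Choosing Gaussian pseudo-data}
\label{sec:pseudo}

Proposition~\ref{prop:truncated} is efficient only if the Gaussian is not much wider than the constraints. We arrange this by conditioning it on pseudo-observations $z_i\in\R^2$ of the blocks $x_i$, with pseudo-noise covariances $T^2R_i$. The matrices $R_i$ must be small enough to fit inside the polygons, yet large enough that the pseudo-data barely change the target.

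\subsection{Refining pseudo-data}

Let $G=G_1\times\dots\times G_N$ be a product of $N\le2n$ of the polygons $E_i$. Let $U$ be a convex quadratic, and let $\pi\propto e^{-U}$ on $G$. We call $(z,R)$ \emph{admissible} for $\pi$, with constant $B$, if the $R_i$ are positive definite and
\begin{align}
&\{x_i:\|x_i-z_i\|_{R_i}\le1/3\}\subseteq G_i\quad\text{for all }i,\label{eq:A1}\\
&U(z)-U_*\le B(N+L),\label{eq:A2}\\
&\textstyle\sum_i\E_\pi\|x_i-z_i\|_{R_i}\le BN.\label{eq:A3}
\end{align}
Condition \eqref{eq:A3} allows the sum of \emph{squared} norms to have order $N^2$. The next proof reduces this to order $N$ in logarithmically many rounds.

\begin{proposition}
\label{prop:refine}
Suppose $(z,R)$ is admissible with $B=O(1)$, and let $M=O(L^3)$. One can produce $M$ points whose joint law is within total variation distance $O(nL^5\delta)$ of $\pi^{\otimes M}$. This takes $O(L)$ factorizations and $O(L^4)$ calls to Proposition~\ref{prop:truncated}, each involving $O(L)$ flights and $O(N^{3/2}L^3)$ updates.
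\end{proposition}
\begin{proof}
Set $T=C_1\sqrt N L$ for a large constant $C_1$, and start from $(z^0,R^0)=(z,R)$. In round $j$, define
\[
q_j(x)=\frac1{2T^2}\sum_i\|x_i-z_i^j\|_{R_i^j}^2,
\qquad
\pi_j\propto e^{-q_j}\pi.
\]
This is a nondegenerate Gaussian conditioned on $G$. Draw $O(L^3)$ independent samples from it, compute their blockwise means $\hat m_i$ and covariances $\hat S_i$, and set
\begin{equation}
\label{eq:update}
z_i^{j+1}=\frac{z_i+\hat m_i}2,
\qquad
R_i^{j+1}=R_i+\hat S_i+(\hat m_i-z_i)(\hat m_i-z_i)^\top.
\end{equation}
Each round combines its estimates with the \emph{original} pair $(z,R)$. For now, suppose that the samples are exact and that the events in (F1) and (F4) all occur.

\emph{Each round is cheap.} A vector $e$ with $\|e\|_{R_i^{j+1}}\le1/12$ can be written as
\[
e=R_i^{1/2}e_1+\hat S_i^{1/2}e_2+\lambda(\hat m_i-z_i),
\qquad |e_1|,|e_2|,|\lambda|\le1/12.
\]
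Then $z_i^{j+1}+e$ is the convex combination, with weights $\frac12-\lambda$ and $\frac12+\lambda$, of
\[
z_i+\frac{R_i^{1/2}e_1}{1/2-\lambda}
\qquad\text{and}\qquad
\hat m_i+\frac{\hat S_i^{1/2}e_2}{1/2+\lambda}.
\]
These points lie in $G_i$ by \eqref{eq:A1} and (F4). Since the Hessian of $U+q_j$ dominates that of $q_j$, Proposition~\ref{prop:truncated} has an inscribed ball of radius $r=1/(12T)$ about $z^j$ in every round.

By (F1), each sample satisfies $U(x)\le\min(U+q_j)+O(N+L)\le U(z^j)+O(N+L)$. By convexity,
\[
U(z^{j+1})\le\tfrac12U(z)+\tfrac12U(z^j)+O(N+L).
\]
With \eqref{eq:A2}, this bounds $U(z^j)-U_*$ by $O(N+L)$ uniformly in $j$. As $q_j\ge0=q_j(z^j)$, we may take $A=O(N+L)$. Hence $Q=O(NL)$, and a call uses $O(L)$ flights of $O(N^{3/2}L^2)$ updates each.

\emph{The rounds converge.} Let
\[
\alpha_i^j=\big(\E_\pi\|x_i-z_i^j\|_{R_i^j}^2\big)^{1/2},
\qquad
\Gamma_j=\sum_i(\alpha_i^j)^2.
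\]
By \eqref{eq:update}, both $z_i$ and $\hat m_i$ are within distance $1/2$ of $z_i^{j+1}$ in the $R_i^{j+1}$-norm. Since $R_i^{j+1}\succeq R_i$, property (F2) and condition \eqref{eq:A3} give
\begin{equation}
\label{eq:l1}
\sum_i\alpha_i^{j+1}\le C\sum_i\big(1+\E_\pi\|x_i-z_i\|_{R_i}\big)=O(N).
\end{equation}

Next, $\KL(\pi\|\pi_j)=\E_\pi q_j+\log\E_\pi e^{-q_j}\le\Gamma_j/(2T^2)$. Let $m_i$ and $S_i$ be the mean and covariance of $x_i$ under $\pi_j$. By (F2), $\E_{\pi_j}\exp(c\|x_i-m_i\|_{S_i})\le C$. The variational inequality $\E_\pi g\le\KL(\pi\|\pi_j)+\log\E_{\pi_j}e^g$ then yields
\[
\E_\pi\|x_i-m_i\|_{S_i}\le C(1+\Gamma_j/T^2).
\]
Since $R_i^{j+1}\succeq\hat S_i$, properties (F2) and (F4) turn this into
\begin{equation}
\label{eq:linf}
\max_i\alpha_i^{j+1}\le C(1+\Gamma_j/T^2).
\end{equation}

Multiplying \eqref{eq:l1} by \eqref{eq:linf}, and taking $C_1$ large, we find
\[
\Gamma_{j+1}\le CN(1+\Gamma_j/T^2)\le CN+\Gamma_j/2.
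\]
Also $\Gamma_0=O(N^2)$ by (F2) and \eqref{eq:A3}. After $j=O(\log(2N))$ rounds, $\Gamma_j=O(N)$, with a constant that does not depend on $C_1$.

\emph{The pseudo-data can be removed.} For this $j$, property (F2) gives $\pi(q_j>1)\le2e^{-cC_1L}\le\delta$. Draw from $\pi_j$ and accept with probability $\min\{1,e^{q_j(x)-1}\}\ge1/e$. An accepted point has density proportional to $\pi\min\{1,e^{1-q_j}\}$, which is within total variation distance $\delta$ of $\pi$. Except with probability $\delta$, acceptance occurs within $O(L)$ attempts. Repeat this $M$ times.

The procedure uses $O(L)$ different Gaussians and $O(L^4)$ calls. Couple each call to an exact sample. A union bound over failed couplings, the events in (F1) and (F4), and the rejection steps gives the stated error.
\end{proof}

\subsection{Initializing pseudo-data}
\label{sec:center}

It remains to obtain \eqref{eq:A3} for a distribution that we cannot yet sample. We do so by sampling a hotter distribution on \emph{pairs} of points. For $\beta>0$, let
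\[
\Pi_\beta(dp,dp')\propto\exp\Big(-\beta V\Big(\frac{p+p'}2\Big)\Big)\,dp\,dp'
\qquad\text{on }E\times E.
\]
This has the form treated above, with $N=2n$. Let $m_i$ and $S_i$ be the mean and covariance of $p_i$, which by symmetry are also those of $p_i'$.

\begin{lemma}
\label{lem:center}
For all $x,x'\in E$,
\[
\sum_i\big(\|x_i-m_i\|_{S_i}+\|x_i'-m_i\|_{S_i}\big)
\le124n+20\beta\Big(V\Big(\frac{x+x'}2\Big)-V_*\Big).
\]
\end{lemma}
\begin{proof}
Write $(p,p')=(w+\theta,w-\theta)$ and define the symmetric regions
\[
M_i(w_i)=(E_i-w_i)\cap(w_i-E_i).
\]
The midpoint $w$ has density proportional to $e^{-\beta V(w)}\prod_i\area M_i(w_i)$. Given $w$, each $\theta_i$ is uniform on $M_i(w_i)$. For $x\in E$, let $e_i=x_i-w_i$, and let $\lambda_i$ be the norm of $e_i$ for which $M_i(w_i)$ is the unit ball.

We first bound $\sum_i\E\lambda_i$. Let $0<t<1/2$ and $w^t=w+te$. For $\theta_i\in M_i(w_i)$ and $|s|\le1$,
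\[
w_i^t\pm\big((1-2t)\theta_i+tse_i\big)
=(1-2t)(w_i\pm\theta_i)+2t\,\frac{x_i+w_i\pm se_i}2\in E_i.
\]
Thus $M_i(w_i^t)\supseteq(1-2t)\big(M_i(w_i)+t[-e_i,e_i]\big)$. Adding the segment increases the area by $2t|e_i|$ times the width of $M_i(w_i)$ perpendicular to $e_i$. The original area is at most this width times the length $2|e_i|/\lambda_i$ of the central chord parallel to $e_i$. Hence
\[
\area M_i(w_i^t)\ge(1-2t)^2(1+t\lambda_i)\area M_i(w_i).
\]
The map $w\mapsto w^t$ sends $E$ into itself with Jacobian $(1-t)^{2n}$. Changing variables in the normalizing integral therefore gives
\[
1\ge(1-t)^{2n}(1-2t)^{2n}\,\E\Big[e^{-\beta(V(w^t)-V(w))}\prod_i(1+t\lambda_i)\Big].
\]
Take logarithms, apply Jensen's inequality, divide by $t$, and let $t\downarrow0$. By Fatou's lemma,
\begin{equation}
\label{eq:macbeath}
\sum_i\E\lambda_i\le6n+\beta\E\nabla V(w)^\top(x-w).
\end{equation}

We now compare the random norms with $\|\cdot\|_{S_i}$. Let $\varrho_i$ be the largest $S_i$-norm of a point of $M_i(w_i)$. In whitened coordinates, the component of $\theta_i$ in the direction of that point has an even, concave conditional density on $[-\varrho_i,\varrho_i]$. Its variance is at least the triangular value $\varrho_i^2/6$. Since $S_i=\Cov(w_i)+\E\theta_i\theta_i^\top$,
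\[
\E\big(\|w_i-m_i\|_{S_i}^2+\varrho_i^2/6\big)\le2.
\]
With probability at least $1/2$, then, $\|w_i-m_i\|_{S_i}\le2$ and $\varrho_i\le5$. On that event, $\|x_i-m_i\|_{S_i}\le2+5\lambda_i$. It follows that $\|x_i-m_i\|_{S_i}\le2+10\E\lambda_i$.

Sum over $i$, use \eqref{eq:macbeath}, and add the same inequality for $x'$. With $\bar x=(x+x')/2$, convexity gives $\E\nabla V(w)^\top(\bar x-w)\le V(\bar x)-V_*$, which completes the proof.
\end{proof}

\subsection{Discussion}

The two parts of this section provide different information. Lemma~\ref{lem:center} bounds the \emph{sum} of the standardized displacements, and the bound survives a doubling of the inverse temperature. A sample drawn with pseudo-data bounds the \emph{largest} displacement, as in \eqref{eq:linf}. The product of these bounds controls the sum of squares, which measures how much the pseudo-data distort the target.

This is why pseudo-noise of standard deviation about $\sqrt n$ times the local scale is enough. The inscribed radius in Proposition~\ref{prop:truncated} is then about $n^{-1/2}$, and a flight has about $n^{3/2}$ collisions. Successive temperatures need not overlap, since only the pseudo-data pass from one to the next.

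\section{Error analysis}
\label{sec:error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a pair $(z,R)$ on $E$ \emph{centered at $\beta$} if it satisfies \eqref{eq:A1},
\begin{equation}
\label{eq:C2}
\beta\big(V(z)-V_*\big)\le8n+2\log(1/\delta),
\end{equation}
and, for all $x,x'\in E$,
\begin{equation}
\label{eq:C3}
\sum_i\big(\|x_i-z_i\|_{R_i}+\|x_i'-z_i\|_{R_i}\big)
\le180\Big(n+\beta\Big(V\Big(\frac{x+x'}2\Big)-V_*\Big)\Big).
\end{equation}

\emph{Start.} Let $\beta_0$ be the largest power of two not exceeding $1/V_{\max}$. Take $z_i=o_i$ and $R_i=\operatorname{diag}(|I_i|^2/4,\Lambda^2)$. The rectangle $I_i\times[\Lambda,3\Lambda]$ gives \eqref{eq:A1}, and $\|x_i-z_i\|_{R_i}\le\sqrt5$ on $E_i$. This pair is therefore centered at $\beta_0$.

\emph{Doubling.} Suppose $(z,R)$ is centered at $\beta$. Use it for both copies of $E$. The resulting pair is admissible for $\Pi_{2\beta}$ with $B=O(1)$: condition \eqref{eq:A2} follows from \eqref{eq:C2}, and \eqref{eq:A3} follows by taking expectations in \eqref{eq:C3} and using (F1). Proposition~\ref{prop:refine} thus supplies $O(L^3)$ samples from $\Pi_{2\beta}$, which we couple to exact independent samples.

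Let the new $z$ be the average of their midpoints, and let the new $R_i$ be the empirical covariance of the blocks $p_i$. Apply (F4) to both copies. We get $\|z_i-m_i\|_{S_i}\le1/2$ and $S_i/2\preceq R_i\preceq2S_i$, so (F3) gives \eqref{eq:A1}. Property (F1) in dimension $4n$ and convexity give \eqref{eq:C2} at $2\beta$. Finally, $\|x_i-z_i\|_{R_i}\le\sqrt2(\|x_i-m_i\|_{S_i}+1/2)$, and $125\sqrt2<180$, so Lemma~\ref{lem:center} gives \eqref{eq:C3} at $2\beta$. The new pair is centered at $2\beta$ with the same constants.

\emph{Finish.} After $\log_2(1/\beta_0)=O(L)$ doublings, we have a pair centered at $1$. Taking $x'=x$ in \eqref{eq:C3} shows, as above, that it is admissible for $e^{-V}$ on $E$. We draw one sample using Proposition~\ref{prop:refine} and return its component $\bff$.

By Lemma~\ref{lem:lift} and a union bound over the stages, the total variation error is $O(nL^6\delta)$. The implied constant grows at most polynomially in $C_0$, whereas $\delta=e^{-C_0L}$. A large absolute $C_0$ makes the error at most $\varepsilon$. If a limit on updates or attempts is exceeded, or a step is undefined, the algorithm stops and returns the center of the box. This happens only on the failure events already counted.

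There are $O(L)$ stages. Together they use $O(L^2)$ Gaussians, $O(L^6)$ flights, and $O(n^{3/2}L^8)$ updates. Each Gaussian's precision matrix is inverted and factorized in $O(n^\omega)$ operations by block elimination (Bunch and Hopcroft, 1974). Each flight costs $O(n^2+nL)$ to start, and each update costs $O(nL)$. Summing these costs proves the theorem.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Conditioning on labels, counts, and censored data}
\label{sec:line}

Suppose each $\ell_i:\R\to[0,\infty]$ is convex and lower semicontinuous. Up to constant factors, this covers logistic, probit, ordinal probit, Poisson with log link, censored Gaussian, Laplace, Huber, hinge, and quantile likelihoods, as well as interval constraints. Let $Z_0>0$ be a known lower bound on the prior expectation of $\exp(-\sum_i\ell_i(f_i))$. Define
\[
\Lambda_0=\log\frac{6n}{\varepsilon Z_0},
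\qquad
I_i=\{t:t^2\le2K_{ii}\Lambda_0,\ \ell_i(t)\le\Lambda_0\}.
\]

\begin{corollary}
Given these intervals and an upper bound $\chi$ on the condition number of $K$, the posterior on $\R^n$ can be sampled with the accuracy and cost of Theorem~\ref{thm:main}, where $L=O\big(\log(n\chi\Lambda_0/\varepsilon)\big)$.
\end{corollary}
\begin{proof}
The posterior probability of $f_i^2>2K_{ii}\Lambda_0$ is at most $2e^{-\Lambda_0}/Z_0$, and that of $\ell_i(f_i)>\Lambda_0$ is at most $e^{-\Lambda_0}/Z_0$. Truncation to the box therefore costs at most $\varepsilon/2$. On the box, $\bff^\top K^{-1}\bff\le2n\chi\Lambda_0$. Apply Theorem~\ref{thm:main} with $\kappa=2n\chi\Lambda_0$ and accuracy $\varepsilon/2$.
\end{proof}

In particular, an exponentially small marginal likelihood and a polynomially ill-conditioned kernel matrix cost only logarithmic factors.

\subsection{Sampling uniformly from polytopes}

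\begin{corollary}
Let $P=\{\theta\in\R^d:A\theta\le b\}$ be defined by $n$ inequalities. Suppose that $P$ contains the unit ball and lies in the ball of known radius $R$, both centered at the origin. Then the uniform law on $P$ can be sampled with the accuracy and cost of Theorem~\ref{thm:main}, where $L=O(\log(nR/\varepsilon))$.
\end{corollary}
\begin{proof}
Since $P$ is bounded, $d<n$. Normalize the rows of $A$ and replace $b_i$ by $\min\{b_i,R\}$, so that $1\le b_i\le R$. Let $\varepsilon'=c\varepsilon$ for a small constant $c$, and put
\[
s^2=R^2/\varepsilon',\qquad \sigma=\frac{\varepsilon'}{d\sqrt{2\log(2n/\varepsilon')}}.
\]
Take independent $\theta\sim\cN(0,s^2I)$ and $\zeta\sim\cN(0,I)$, and let $\bff=A\theta+\sigma\zeta$. Then $K=s^2AA^\top+\sigma^2I$. Condition on $f_i\in[-R-1,b_i]$ for all $i$. Theorem~\ref{thm:main} applies with $\ell_i=0$ and $\kappa=n(R+1)^2/\sigma^2$, and gives a sample $\tilde\bff$ with error $\varepsilon'$. For a fresh prior pair $(\theta,\bff)$, return the Matheron update $\theta+s^2A^\top K^{-1}(\tilde\bff-\bff)$.

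Up to error $\varepsilon'$, the output has density proportional to
\[
g(\theta)=e^{-|\theta|^2/2s^2}\;\mathbb{P}\big(-R-1\le(A\theta)_i+\sigma\zeta_i\le b_i\text{ for all }i\big)\le1.
\]
On $(1-\varepsilon'/d)P$, which has volume at least $(1-\varepsilon')\vol P$, Gaussian tail bounds give $g\ge1-2\varepsilon'$. On the boundary of $(1+t)P$, some constraint is violated by at least $t$, so $g\le e^{-t^2/2\sigma^2}$. Hence
\[
\int_{\R^d\setminus P}g\le\vol P\int_0^\infty d(1+t)^{d-1}e^{-t^2/2\sigma^2}\,dt=O(\varepsilon')\vol P.
\]
The normalized density is within total variation distance $O(\varepsilon')$ of the uniform law.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Gaussian pseudo-data and rank-one Matheron updates are enough to condition a sample path on log-concave likelihood factors. Under the assumptions of Theorem~\ref{thm:main}, the cost is $n^{5/2}$ arithmetic operations and a single factorization's worth of linear algebra, both multiplied by powers of $\log(n\kappa/\varepsilon)$. Hard constraints, nonsmooth losses, and stiff priors all fall under this bound.

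The result has clear limits. It counts operations in exact arithmetic and does not address rounding error. The logarithmic factors are large and have not been optimized, and no claim is made about practical running time. Producing an entire function still requires a draw from the prior, just as it does for Gaussian observations. Whether the exponent $5/2$ can be lowered to that of matrix multiplication remains open.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item J. M. Altschuler and S. Chewi (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{Journal of the ACM}. arXiv:2302.10249.
\item F. Ascolani and G. Zanella (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\item C. Borell (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}.
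\item Y. Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}.
\item J. R. Bunch and J. E. Hopcroft (1974). Triangular factorization and inversion by fast matrix multiplication. \emph{Mathematics of Computation}.
\item F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\item D. Coppersmith and S. Winograd (1990). Matrix multiplication via arithmetic progressions. \emph{Journal of Symbolic Computation}.
\item B. Cousins and S. Vempala (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. \emph{SIAM Journal on Computing}.
\item A. Eberle and F. L\"orler (2024). Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint.
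\item K. Gatmiry, J. Kelner, and S. Vempala (2024). Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. \emph{COLT}.
\item E. Gryazina and B. Polyak (2014). Random sampling: billiard walk algorithm. \emph{European Journal of Operational Research}.
\item S. Karlin, F. Proschan, and R. E. Barlow (1961). Moment inequalities of P\'olya frequency functions. \emph{Pacific Journal of Mathematics}.
\item Y. Kook and S. Vempala (2025). Faster logconcave sampling from a cold start in high dimension. arXiv:2505.01937.
\item H. Lee and K. Zhang (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\item Y. T. Lee, Z. Song, and S. Vempala (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
\item L. Lov\'asz and S. Vempala (2006). Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. \emph{Journal of Computer and System Sciences}.
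\item J. Lu (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint.
\item A. M. Macbeath (1952). A theorem on non-homogeneous lattices. \emph{Annals of Mathematics}.
\item O. Mangoubi and N. K. Vishnoi (2019). Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. \emph{FOCS}.
\item R. J. McCann (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics}.
\item M. Michel, A. Durmus, and S. S\'en\'ecal (2020). Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. \emph{Journal of Computational and Graphical Statistics}.
\item E. Milman (2010). Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Mathematical Journal}.
\item S. Mitra, V. Srinivasan, X. Wang, and A. Wibisono (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. Preprint.
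\item OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \texttt{github.com/openai/math}.
\item F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}.
\item A. Pakman and L. Paninski (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \emph{Journal of Computational and Graphical Statistics}.
\item J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth (2021). Pathwise conditioning of Gaussian processes. \emph{Journal of Machine Learning Research}, 22. arXiv:2011.04026.
\end{list}

\end{document}
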